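\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Bias}{\mathrm{Bias}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\xP}{\hat\xi^{(P)}_\alpha}
\newcommand{\xA}{\hat\xi^{(A)}_\alpha}

\begin{document}
\title{The Worst-Case Bias of Pooled and Average Quantile Estimators under $\phi$-Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A steady-state quantile can be estimated from $R$ parallel runs of length $L$ by pooling all outputs or by averaging the $R$ sample quantiles. Zhang, Wang and Xie compare the two through bias bounds with exponent $3/4$. We find the exact worst-case order of the bias for stationary $\phi$-mixing output with a smooth positive density near the quantile, a bounded fourth moment and a nondegenerate asymptotic variance. For the average, it is $L^{-(4a+3)/(4a+4)}$ when $\phi(h)=O(h^{-a})$, for every $a>0$, and $(\log L)/L$ under geometric mixing. The pooled estimator obeys the same bounds with $RL$ in place of $L$, and they are sharp when $R\le L$. It follows that averaging is as efficient as pooling, uniformly over the class, if and only if $R=o(L^{(2a+1)/(2a+2)})$ in the first case and $R=o(L/\log^2L)$ in the second.
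\end{abstract}

\section{Introduction}

Parallel processors make it cheap to add replications to a steady-state simulation, while a deadline limits the length of each one \cite{nelson}. When the target is a quantile, $R$ runs of length $L$ can be combined by averaging their sample quantiles, or by taking the sample quantile of all $N=RL$ outputs. The two estimators have the same asymptotic variance, so bias decides between them.

Zhang, Wang and Xie \cite{zwx} study this choice under geometric $\phi$-mixing and $R=o(L)$. From Bahadur representations they read off a bias of $O(N^{-3/4}\log L)$ for pooling and $O(L^{-3/4}\log L)$ for averaging. Both are upper bounds, and they leave open whether either bias is ever that large. For independent outputs the Bahadur remainder does have exponent $3/4$ \cite{kiefer}, but its mean is only $O(1/L)$. If the same held under $\phi$-mixing, pooling would bring no first-order gain anywhere in the range $R=o(L)$.

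In this paper we determine how far these bias bounds can be improved. As in \cite{zwx}, smoothness is required only of the marginal distribution. Under the conditions of Section~\ref{sec:setup}, our contributions are the following.
\begin{itemize}
\item We derive an asymptotic representation of the bias. It bounds the bias of the pooled estimator by a multiple of $N^{-(4a+3)/(4a+4)}$ when $\phi(h)=O(h^{-a})$, for every $a>0$, and of $(\log N)/N$ under geometric mixing. No relation between $R$ and $L$ is needed. The same bounds hold for the average with $L$ in place of $N$.
\item For each mixing rate we construct one process that attains these orders for all large $L$ and all $R\le L$. Thus the exponent $3/4$ can be improved at every polynomial rate, and it is the limit of the sharp exponents as $a\downarrow0$. The order $1/L$ fails even under geometric mixing.
\item We obtain the exact range of $R$ in which averaging matches pooling in mean squared error over the whole class. Under geometric mixing it is $R=o(L/\log^2L)$. Beyond that range, and still with $R=o(L)$, pooling can win by an unbounded factor.
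\end{itemize}

\section{Two quantile estimators for parallel simulation}\label{sec:setup}

Let $\{X_{ji};\,i=1,\dots,L\}$, $j=1,\dots,R$, be independent sample paths of a stationary process $\{X_i\}$ with marginal distribution function $F$. Fix $0<\alpha<1$, and let $\xi_\alpha=F^{-1}(\alpha)$ and $N=RL$. The pooled and the average quantile estimators are
\[
\xP=X_{(\lceil N\alpha\rceil)},\qquad \xA=\frac1R\sum_{j=1}^RX_{j,(\lceil L\alpha\rceil)},
\]
where the order statistics are taken over all outputs and within run $j$, respectively.

For independent data, the $1/n$ bias of quantile estimators is well understood; see \cite{fgw}. Volgushev, Chao and Cheng \cite{vcc} show that for averaged quantile regression with independent data, $R=o(L/\log^2L)$ is sufficient for full efficiency and $R=o(L)$ is necessary. For dependent data, Bahadur representations are given in \cite{sen,wu}. Lahiri and Sun \cite{ls} give a Berry--Esseen theorem for sample quantiles under conditions that include an approximate Markov property, and Chiang and Wu \cite{cw} give a bias formula for panel quantile regression with serial dependence.

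The closest work is that of Barber and Pananjady \cite{bp}. They use the stability of order statistics under deletion of a block to bound the coverage loss of conformal prediction, by $O((\log n)/n)$ under geometric $\beta$-mixing. Our geometric \emph{upper} bound is of the same kind, and we claim no novelty for its order. Their lower bound uses a $\beta$-mixing process chosen for each sample size. To our knowledge, the polynomial exponent found here and the $\phi$-mixing lower bounds are new.

We work under three assumptions with a common constant $K\ge1$. Let $\phi(h)$ be the supremum of $|\Prob(E_2\mid E_1)-\Prob(E_2)|$ over $E_1\in\sigma(X_i,i\le0)$ with $\Prob(E_1)>0$ and $E_2\in\sigma(X_i,i\ge h)$.

\begin{assumption}\label{a1}
Either $\phi(h)\le Kh^{-a}$ for all $h\ge1$, with a given $a>0$ (the polynomial case), or $\phi(h)\le Ke^{-\tau h}$ for all $h\ge1$, with a given $\tau>0$ (the geometric case).
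\end{assumption}

\begin{assumption}\label{a2}
$F$ is continuous and $\E|X_1-\xi_\alpha|^4\le K$. On $[\xi_\alpha-1/K,\xi_\alpha+1/K]$ it has a differentiable density $f$ with $1/K\le f\le K$ and $|f'|\le K$.
\end{assumption}

\begin{assumption}\label{a3}
$\Var\{\sum_{i=1}^n\I(X_i\le\xi_\alpha)\}\ge n/K$ for all $n\ge1$.
\end{assumption}

The geometric case is the mixing condition of \cite{zwx}. The moment bound ensures that biases and mean squared errors exist. Assumption~\ref{a3} is a uniform version of the usual requirement that the asymptotic variance be positive.

Let $\mathcal P$ be the class of stationary processes satisfying these assumptions for given $\alpha$, $K$, and $a$ or $\tau$. The positive constants $c,C$ may change from line to line. They, and all $O(\cdot)$ and $o(\cdot)$ terms, are uniform over $\mathcal P$ and over the factorizations $N=RL$. Our rates are expressed through
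\[
\Lambda_n=\begin{cases}n^{1/(4a+4)}&\text{in the polynomial case,}\\ \log n&\text{in the geometric case.}\end{cases}
\]

\section{The asymptotic representation of the bias}

List the values $F(X_{ji})$, one run after another, as $U_1,\dots,U_N$. They are uniform on $[0,1]$. The list need not be stationary, but it obeys the mixing bound of Assumption~\ref{a1} because the runs are independent. Let $k=\lceil N\alpha\rceil$ and $G(x)=\sum_{i=1}^N\{\I(U_i\le x)-\Prob(U_i\le x)\}$, and define
\[
Q=N(U_{(k)}-\alpha),\qquad S=G(\alpha),\qquad D(y)=G(\alpha+y/N)-S,\qquad \Gamma(y)=\E[S\,D(y)].
\]
Let $s^2=\Var(S)$. Assumption~\ref{a3} and Lemma~\ref{l1} in the Appendix give $cN\le s^2\le CN$. The function $\Gamma$ is absolutely continuous, with
\begin{equation}\label{palm}
\Gamma'(y)=\frac1N\sum_{i=1}^N\E[S\mid U_i=\alpha+y/N]
\end{equation}
when $0<\alpha+y/N<1$, and $\Gamma'(y)=0$ otherwise. In particular $|\Gamma'|\le N$. So $\Gamma'$ measures how the number of outputs below the quantile shifts when one output is known to lie near it. The first theorem shows that this shift determines the bias.

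\begin{theorem}\label{t1}
Let $Z$ be standard normal. Under Assumptions \ref{a1}--\ref{a3}, as $N\to\infty$,
\begin{equation}\label{rep}
Nf(\xi_\alpha)\,\Bias(\xP)=\E\,\Gamma'(sZ)+o(\Lambda_N)=s^{-1}\E[Z\,\Gamma(sZ)]+o(\Lambda_N).
\end{equation}
\end{theorem}

\begin{proof}
The two expectations agree by integration by parts.

\emph{Step 1: reduction to $Q$.} Almost surely $\xP=F^{-1}(\alpha+Q/N)$. Write
\begin{equation}\label{red}
\xP-\xi_\alpha=\frac{Q}{Nf(\xi_\alpha)}+e_N .
\end{equation}
On $\{|Q|\le N/K^2\}$, Taylor's theorem gives $|e_N|\le C(Q/N)^2$. By Lemma~\ref{l1}, $\|Q\|_p\le C_p\sqrt N$ for all $p$, so the complement of this event has probability $O(N^{-p})$ for all $p$. Also $\E|\xP-\xi_\alpha|^4\le NK$. The Cauchy--Schwarz inequality now gives $\|e_N\|_2\le C/N$. It remains to evaluate $\E Q$.

\emph{Step 2: the geometric case and the case $a\ge1$.} Let $\beta_N$ be as in Lemma~\ref{l3} and put $H=\beta_N\sqrt N(\log N)^{2/3}$. For $0<\alpha+y/N<1$,
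\begin{equation}\label{inv}
\{Q\le y\}=\{S+D(y)\ge k-N\alpha-y\}.
\end{equation}
The tail bound of Lemma~\ref{l3} gives $\Prob(|Q|>H)\le4\exp\{-c(\log N)^{4/3}\}$. Since $|Q|\le N$,
\begin{equation}\label{EQ}
\E Q=\int_{-H}^H\{\I(y\ge0)-\Prob(Q\le y)\}\,dy+o(1).
\end{equation}
Write $\Var\{S+D(y)\}=s^2\{1+\nu(y)\}$, so that $\nu(y)=\{2\Gamma(y)+\Var D(y)\}/s^2$. Lemma~\ref{l1} gives $\Var D(y)\le C|y|$. With Lemma~\ref{l2}, this gives $|\nu(y)|\le C(H/N)^{3/4}$ for $|y|\le H$. Let $z=y/s$ and let $\Phi$ be the standard normal distribution function. By \eqref{inv} and Lemma~\ref{l3},
\begin{align*}
\Prob(Q\le y)&=\Phi\big(z\{1+\nu(y)\}^{-1/2}\big)+O(\beta_NN^{-1/2})\\
&=\Phi(z)-\tfrac12\nu(y)\,z\,\Phi'(z)+O\big((H/N)^{3/2}+\beta_NN^{-1/2}\big).
\end{align*}
Insert this in \eqref{EQ}. The term $\I(y\ge0)-\Phi(z)$ integrates to zero, and $\Var D(y)$ contributes $O(1)$. The term containing $\Gamma$ gives $s^{-1}\E[Z\Gamma(sZ)]+o(1)$. The error terms contribute $O(\beta_N^2(\log N)^{2/3})=o(\Lambda_N)$.

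\emph{Step 3: the case $0<a<1$.} Fix a small $\eta>0$, and put $H=N^{1/2+\eta}$ and $w=N^{1/4}$. By Lemma~\ref{l1} and $\E S=0$,
\[
\E Q=-\E D(-S)+O(N^{1/8+\eta}).
\]
Since $\Prob(|S|>H)=O(N^{-p})$ for all $p$, we may replace $D$ by
\[
D_H(y)=D\big(\max\{-H,\min(y,H)\}\big)=\int_{(-H,H]}\{\I(u\le y)-\tfrac12\}\,dD(u)+\tfrac12\{D(H)+D(-H)\}.
\]
The last term has mean zero and does not depend on $y$.

Let $\psi$ be an even real Schwartz function whose Fourier transform $\hat\psi$ equals $1$ on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. Convolution with $w^{-1}\psi(\cdot/w)$ changes $D_H$ by at most $C\Omega\sqrt w$, with $\Omega$ as in Lemma~\ref{l1}. It turns $\I(x\ge0)-\frac12$ into $(2\pi)^{-1}\int\hat\psi(wt)\,t^{-1}\sin(tx)\,dt$. With $\iota=\sqrt{-1}$, we obtain
\begin{equation}\label{four}
\E Q=\frac1{2\pi}\int\hat\psi(wt)\,\mathrm{Im}\,\E[A_te^{\iota tS}]\,\frac{dt}t+O(N^{1/8+\eta}),\qquad A_t=\int_{(-H,H]}e^{\iota tu}\,dD(u).
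\end{equation}

Each $A_t$ is a centered sum of the kind treated in Lemma~\ref{l4}. We use that lemma to replace $\E[A_te^{\iota tS}]$ by $\iota t\,\E[A_tS]e^{-s^2t^2/2}$. On $N^{-3}\le|t|\le N^{-1/4}$ the cost is $O(N^{1/4-a/(4a+3)+5\eta}\log N)$. On $|t|<N^{-3}$ both expressions are $O(N^2|t|)$, so the cost is $o(1)$. After the replacement, the factor $\hat\psi(wt)$ can be dropped at cost $o(1)$. Since $\E[A_tS]=\int_{-H}^He^{\iota tu}\Gamma'(u)\,du$, the main term of \eqref{four} becomes
\[
\int_{-H}^H\Gamma'(u)\Big\{\frac1{2\pi}\int\cos(tu)\,e^{-s^2t^2/2}\,dt\Big\}du=\E\,\Gamma'(sZ)+o(1).
\]
For $a<1$, both $1/8$ and $1/4-a/(4a+3)$ are smaller than $1/4-a/(4a+4)=1/(4a+4)$. All errors are therefore $o(\Lambda_N)$ when $\eta$ is small enough.
\end{proof}

The representation yields bounds on both biases and a comparison of the mean squared errors (MSE).

\begin{theorem}\label{t2}
Under Assumptions \ref{a1}--\ref{a3}, for all $R\ge1$ and $L\ge2$,
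\begin{equation}\label{upper}
|\Bias(\xP)|\le C\frac{\Lambda_N}N,\qquad|\Bias(\xA)|\le C\frac{\Lambda_L}L .
\end{equation}
Moreover, as $L\to\infty$, uniformly in $R$,
\begin{equation}\label{ratio}
\frac{\MSE(\xA)}{\MSE(\xP)}=\{1+o(1)\}\Big\{1+\frac{N^2f(\xi_\alpha)^2}{s^2}\,\Bias(\xA)^2\Big\}.
\end{equation}
\end{theorem}

\begin{proof}
The function $\omega$ of Lemma~\ref{l2} is increasing and concave with $\omega(0)=0$. Hence that lemma gives $|\Gamma(sz)|\le C(1+|z|)N\omega(N^{-1/2})$. The main term of \eqref{rep} is then at most $C\sqrt N\omega(N^{-1/2})\le C\Lambda_N$ in absolute value. This proves the first bound for large $N$, and the moment assumption covers bounded $N$. The bias of $\xA$ is that of a single run, so the second bound is the case $R=1$ of the first.

By \eqref{red} and Lemma~\ref{l1}, $\xP-\xi_\alpha$ differs from $-S/\{Nf(\xi_\alpha)\}$ by $o(N^{-1/2})$ in $L^2$. So $\MSE(\xP)=\{1+o(1)\}s^2/\{Nf(\xi_\alpha)\}^2$. Apply the same expansion to a single run, whose count has variance $s^2/R$. By independence of the runs, $\Var(\xA)=\{1+o(1)\}s^2/\{Nf(\xi_\alpha)\}^2$ as well. This gives \eqref{ratio}.
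\end{proof}

\section{Worst-case examples}

We now show that \eqref{upper} cannot be improved. By \eqref{palm}, we want an output just above the quantile to signal that unusually many of the preceding outputs were below it. The closer the output is to the quantile, the longer the stretch it can report on. Such outputs are rare, so the process still mixes.

For each $m\ge1$, take a permutation-invariant set $E_m\subset\{0,1\}^m$. Let $\{B_i\}_{i\in\mathbb Z}$ be independent Bernoulli$(\alpha)$ variables, and put
\[
p_m=\Prob\{(B_1,\dots,B_m)\in E_m\},\qquad \mu_m=\E\Big[\sum_{i=1}^m(B_i-\alpha)\,\Big|\,(B_1,\dots,B_m)\in E_m\Big].
\]
Take $0<\varepsilon<1-\alpha$ and a function $m(\cdot)$ from $(0,\varepsilon]$ to the positive integers. Let $\{T_i\}$ be independent marks, independent of $\{B_i\}$, with density $1/\{(1-\alpha)p_{m(d)}\}$ at $d\in(0,\varepsilon]$ and their remaining mass at $0$. In both examples this density is integrable, and we choose $\varepsilon$ so small that its mass is below one. Using further independent uniform variables, define
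\[
U_i=\begin{cases}
\text{a uniform draw from }(0,\alpha]&\text{if }B_i=1,\\
\alpha+T_i&\text{if }B_i=0,\ T_i>0\text{ and }(B_{i-1},\dots,B_{i-m(T_i)})\in E_{m(T_i)},\\
\text{a uniform draw from }(\alpha+\varepsilon,1]&\text{otherwise.}
\end{cases}
\]
The second line gives $U_i$ density one on $(\alpha,\alpha+\varepsilon]$, so $U_i$ is uniform on $[0,1]$.

The output process is $X_i=\sqrt{U_i}$. It is stationary with density $f(x)=2x$, so it also meets the condition $f'>0$ imposed in \cite{zwx}. The indicators $\I(X_i\le\xi_\alpha)=B_i$ are independent. Hence Assumptions \ref{a2} and \ref{a3} hold for large $K$.

To bound $\phi$, rebuild $\{U_i\}_{i\ge1}$ after replacing $\{B_i\}_{i\le0}$ by an independent copy. The rebuilt sequence has the original law and is independent of the past. It can differ from the original at time $i$ only if $T_i>0$ and $m(T_i)\ge i$, and these events are also independent of the past. Therefore
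\begin{equation}\label{phi}
\phi(h)\le\sum_{i\ge h}\Prob\{T_0>0,\ m(T_0)\ge i\}.
\end{equation}

\medskip
\noindent\textbf{Example 1: polynomial mixing.} Let $E_m=\{b:\sum_ib_i\ge\alpha m\}$ and $m(d)=\lfloor d^{-1/(a+1)}\rfloor$. By the central limit theorem, $p_m\ge c$ and $\mu_m\ge c\sqrt m$. The $i$-th term of \eqref{phi} is at most $Ci^{-(a+1)}$, so $\phi(h)\le Ch^{-a}$.

\medskip
\noindent\textbf{Example 2: geometric mixing.} Let $E_m=\{(1,\dots,1)\}$, so that $p_m=\alpha^m$ and $\mu_m=(1-\alpha)m$. With $\lambda=\tau+\log(1/\alpha)$, take $\varepsilon\le e^{-\lambda}$ and $m(d)=\lfloor\lambda^{-1}\log(1/d)\rfloor$. Then
\[
\Prob\{T_0>0,\ m(T_0)=m\}\le\frac{e^{-\lambda m}}{(1-\alpha)\alpha^m}=\frac{e^{-\tau m}}{1-\alpha},
\]
so $\phi(h)\le Ce^{-\tau h}$.

\medskip
Neither process depends on $R$ or $L$. Each belongs to the corresponding class $\mathcal P$ once $K\ge K_0$, where $K_0$ depends only on $\alpha$ and on $a$ or $\tau$.

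\begin{theorem}\label{t3}
For Example~1 in the polynomial case and Example~2 in the geometric case, and for all sufficiently large $L$,
\[
\Bias(\xP)\ge c\frac{\Lambda_N}N\quad\text{for all }R\le L,\qquad\Bias(\xA)\ge c\frac{\Lambda_L}L\quad\text{for all }R .
\]
Consequently, if $K\ge K_0$, $R=R(L)$ and $L\to\infty$, then
\[
\sup_{\mathcal P}\frac{\MSE(\xA)}{\MSE(\xP)}\to1\quad\text{if and only if}\quad R=o(L/\Lambda_L^2).
\]
If $R\Lambda_L^2/L\to\infty$, the ratio tends to infinity for the example.
\end{theorem}

\begin{proof}
We evaluate \eqref{palm}. Here $S$ is the sum of the $N$ independent variables $B_i-\alpha$, and $s^2=N\alpha(1-\alpha)$. For the output in position $i$ of its run, permutation invariance of $E_m$ gives
\[
\E[S\mid U_i=x]=\begin{cases}1-\alpha,&0<x\le\alpha,\\[2pt]
-\alpha+\dfrac{\min\{i-1,m(d)\}}{m(d)}\,\mu_{m(d)},&x=\alpha+d,\ 0<d\le\varepsilon .\end{cases}
\]
Thus $\Gamma'(y)\ge-1$ for $y\le\varepsilon N$. The range $y>\varepsilon N$ contributes $O(Ne^{-cN})$ to $\E\Gamma'(sZ)$.

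For $s\le y\le2s$, the value $d=y/N$ is of exact order $N^{-1/2}$. So $m(d)$ is of exact order $N^{1/(2a+2)}$ in Example~1 and $\log N$ in Example~2. In both, $\mu_{m(d)}\ge c\Lambda_N$. Also $m(d)=o(L)$, because $N\le L^2$. At least half of the positions in a run then satisfy $i-1\ge m(d)$, so $\Gamma'(y)\ge\mu_{m(d)}/2-1$. It follows that $\E\Gamma'(sZ)\ge c\Lambda_N-C$. Theorem~\ref{t1} gives the first bound, and its case $R=1$ gives the second.

In \eqref{ratio}, the factor $N^2f(\xi_\alpha)^2/s^2$ is of exact order $N$. The second term in braces is therefore at most $CR\Lambda_L^2/L$ throughout $\mathcal P$, and at least $cR\Lambda_L^2/L$ for the example. This proves the remaining claims.
\end{proof}

\section{Discussion}

Over the class $\mathcal P$ with $K\ge K_0$, the worst-case bias has order $\Lambda_L/L$ for the average estimator and, when $R\le L$, order $\Lambda_N/N$ for the pooled estimator. Under geometric mixing, the bound of \cite{zwx} would justify averaging only for $R=o(\sqrt L/\log^2L)$, whereas the exact range is $R=o(L/\log^2L)$. The first-order advantage of pooling argued for in \cite{zwx} does occur under the assumptions made there. In Example~2 with $R=\lfloor L/\log L\rfloor$, the MSE ratio is of order $\log L$.

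The examples exploit the fact that $\phi$-mixing constrains only one direction of time. If both the process and its reversal are geometrically $\phi$-mixing, then $\Gamma'$ is bounded, and Theorem~\ref{t1} gives a bias of $o((\log N)/N)$. We have not determined the best constants, or the exact order of the pooled bias for $R>L$. All runs here start in steady state. Initialization bias and the dependence conditions of \cite{wu} are natural next cases.

\appendix
\section{Auxiliary lemmas}

Assumptions \ref{a1}--\ref{a3} are in force. We write $\E_j$ for expectation given $U_1,\dots,U_j$, and use three known facts.

First, let $Y$ be a function of $\{U_i\}_{i\le j}$ and $Y'$ a function of $\{U_i\}_{i\ge j+h}$. Then $|\E_jY'-\E Y'|\le2\phi(h)\|Y'\|_\infty$, and Ibragimov's inequality \cite[Section~20, Lemma~1]{bill} states that
\begin{equation}\label{ibr}
|\Cov(Y,Y')|\le2\phi(h)^\theta\|Y\|_{1/\theta}\|Y'\|_{1/(1-\theta)},\qquad0<\theta<1 .
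\end{equation}
In particular, the maximal correlation coefficients satisfy $\rho(h)\le2\phi(h)^{1/2}$.

Second, by induction on $J$, the joint law of $J+1$ blocks separated by gaps of length $g$ is within $J\phi(g)$, in total variation, of the product of their laws.

Third, let $p\ge2$ and let $\{Y_i\}$ be centered, not necessarily stationary, with $\sum_l\rho(2^l)^{2/p}<\infty$. Shao \cite[Theorem~1.1]{shao} proves that for every interval $I$ of $n$ indices,
\[
\E\Big|\sum_{i\in I}Y_i\Big|^p\le C\Big(n^{p/2}\max_{i\in I}\|Y_i\|_2^p+n\max_{i\in I}\|Y_i\|_p^p\Big),
\]
where $C$ depends only on $p$ and $\rho(\cdot)$. The constant is uniform over sequences obeying a given bound on $\rho$, since countably many finite sequences can be placed end to end independently.

We write $Y\prec r$ if $\|Y\|_p\le C_{p,\epsilon}N^\epsilon r$ for all $p\ge1$ and $\epsilon>0$. A subscript $I$ on a sum restricts it to the indices in $I$. An interval $I$ splits into independent stationary pieces, so Assumption~\ref{a3} gives $\Var(S_I)\ge|I|/K$.

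\begin{lemma}\label{l1}
Let $|\zeta|\le1$ vanish outside a subset of $[0,1]$ of measure at most $\delta$. For every index set $I$ and every $p\ge2$,
\begin{equation}\label{ros}
\Big\|\sum_{i\in I}\{\zeta(U_i)-\E\zeta(U_i)\}\Big\|_p\le C_p\{(|I|\delta)^{1/2}+(|I|\delta)^{1/p}\}.
\end{equation}
Moreover, $\|Q\|_p\le C_p\sqrt N$, and
\[
\Omega:=\sup_{y,y'}\frac{|D(y)-D(y')|}{(1+|y-y'|)^{1/2}}\prec1,\qquad Q+S\prec N^{1/4},\qquad Q+S+D(-S)\prec N^{1/8}.
\]
\end{lemma}

\begin{proof}
Subsequences obey the same mixing bound, so Shao's inequality gives \eqref{ros}. By \eqref{inv} and Markov's inequality, $\Prob(|Q|>y)\le C_p(\sqrt N/y)^p$ for $y\ge2$ and all $p$. This gives the moments of $Q$.

For integers $y,y'\in[-N,N]$, \eqref{ros} gives $\|D(y)-D(y')\|_p\le C_p|y-y'|^{1/2}$. Taking the maximum over these pairs costs a factor $CN^{2/p}$, where $p$ is arbitrary. For $j\le y\le j+1$ we have $D(j)-1\le D(y)\le D(j+1)+1$, and $D$ is constant on each side of $[-N,N]$. Hence $\Omega\prec1$.

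The number of $U_i\le U_{(k)}$ is $N\alpha+Q+S+D(Q)$. It is at least $k$, and it exceeds $k$ by at most the jump of $D$ at $Q$. Therefore $|Q+S+D(Q)|\le1+\Omega$. The bound $|D(Q)|\le\Omega(1+|Q|)^{1/2}$ now gives $Q+S\prec N^{1/4}$. The bound $|D(Q)-D(-S)|\le\Omega(1+|Q+S|)^{1/2}$ then gives the last claim.
\end{proof}

The next lemma is the source of the exponent.

\begin{lemma}\label{l2}
Let $\omega(\delta)=\delta^{(2a+1)/(2a+2)}$ in the polynomial case and $\omega(\delta)=\delta\log(e/\delta)$ in the geometric case. Then $|\Gamma(y)|\le CN\omega(\delta)$, where $\delta=\min(|y|/N,1)$.
\end{lemma}

\begin{proof}
Up to sign, $\Gamma(y)$ is a sum over pairs $(i,j)$ of the covariance between $\I(U_i\le\alpha)$ and the indicator that $U_j$ lies in an interval of length at most $\delta$. Each covariance is at most $\min\{\delta,\phi(|i-j|)\}$ in absolute value, where $\phi(0)=1$. Summing proves the geometric case.

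In the polynomial case, the pairs with $|i-j|\le1$ contribute $O(N\delta)$. For $m=1,2,4,\dots$, cut the indices into consecutive blocks of length $m$, the last possibly shorter. Assign each remaining pair to the largest $m$ at which its two blocks are neither equal nor adjacent. This partitions the pairs into products $I\times I'$ of blocks. At scale $m$ there are $O(N/m)$ products, and the two blocks of each are more than $m$ apart.

Suppose first that $m\delta\le1$. Then $\|D_{I'}(y)\|_p\le C_p(m\delta)^{1/p}$ for all $p\ge1$. This follows from \eqref{ros} for $p\ge2$, directly for $p=1$, and by interpolation in between. Also $\|S_I\|_p\le C_p\sqrt m$. Apply \eqref{ibr} with exponent $\theta$ if $I$ precedes $I'$, and with exponent $\max(\theta,1-\theta)$ otherwise. In both cases,
\[
\frac1m|\Cov\{S_I,D_{I'}(y)\}|\le\frac{C_\theta}{\sqrt m}\,\phi(m)^\theta(m\delta)^{1-\theta}\le C_\theta\,\delta\sqrt m\,\Big(\frac{m_*}m\Big)^{(a+1)\theta},\qquad m_*=\delta^{-1/(a+1)} .
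\]
Take $\theta=1/(4a+4)$ for $m\le m_*$ and $\theta=1/(a+1)$ for $m>m_*$. The two resulting geometric series sum to at most $C\delta\sqrt{m_*}=C\omega(\delta)$.

If $m\delta>1$, then $\|D_{I'}(y)\|_p\le C_p\sqrt{m\delta}$. With $\theta=1/(a+1)$, \eqref{ibr} bounds the same quantity by $C\sqrt\delta\,m^{-a/(a+1)}$. The sum over these scales is at most $C\delta^{1/2+a/(a+1)}\le C\omega(\delta)$.
\end{proof}

We need a normal approximation that is uniform in the threshold and valid for the nonstationary list. Its proof follows Bergstr\"om's method as developed by Bolthausen \cite{bolt} and Rio \cite{rio}. For one stationary sequence, the geometric case is contained in \cite{rio}.

\begin{lemma}\label{l3}
Let $\beta_N=1$ in the geometric case and $\beta_N=(\log N)^{10}$ in the polynomial case with $a\ge1$. Let $W=S+D(y)$. There is $\delta_0>0$ such that, for $|y|\le\delta_0N$ and $x>0$,
\[
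\Prob(|W|\ge x)\le2\exp\Big(-\frac{cx^2}{N\beta_N^2}\Big),\qquad
\Delta:=\sup_{u}\Big|\Prob(W\le u)-\Phi\Big(\frac u{\sqrt{\Var W}}\Big)\Big|\le\frac{C\beta_N}{\sqrt N}.
\]
\end{lemma}

\begin{proof}
Write $W=\sum_iY_i$ as a sum of centered indicators, and let $W_{>j}=\sum_{i>j}Y_i$. For small $\delta_0$, \eqref{ros} and the bound $\Var(S_I)\ge|I|/K$ give $c(N-j)\le\Var W_{>j}\le C(N-j)$. Put
\[
M_j=\E_jW,\qquad V_j=\E_j(W-M_j)^2,\qquad\kappa_j=\E_j(W-M_j)^3 .
\]
We have $|\E_jW_{>j}|\le2\sum_{h\le N}\phi(h)$. So $\E_jW_{>j}$ and the increments of $M_j$ are $O(1)$ in the geometric case and $O(\log N)$ for $a\ge1$. Azuma's inequality gives the tail bound.

\emph{Conditional moments.} Let $\Theta=1$ in the geometric case and $\Theta=1+\log^3N$ otherwise. We claim that
\begin{equation}\label{cond}
V_j-\Var W_{>j}=O(\Theta^2),\qquad\text{and in the geometric case}\quad\kappa_j-\E W_{>j}^3=O(1).
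\end{equation}
In the geometric case, take $j<i_1\le\dots\le i_r$ with $r=2$ or $3$. The conditional and unconditional mixed central moments of $Y_{i_1},\dots,Y_{i_r}$ differ by $O(\phi(i_1-j))$. Each of them is also a covariance across the largest gap $g$ between consecutive indices, and so is $O(\phi(g))$. Their difference is thus $O(e^{-\tau(i_r-j)/3})$, which is summable over the indices.

For $a\ge1$, apply Azuma's inequality conditionally to an interval $I$. Given everything before $I$, we get $|W_I|\le C|I|^{1/2}\log^2N$ outside an event of conditional probability at most $N^{-10}$. We may therefore truncate at this level with negligible error. Let $I_l=\{i\le N:2^l\le i-j<2^{l+1}\}$. If $l\le l'\le l+1$, then
\[
|(\E_j-\E)[W_{I_l}W_{I_{l'}}]|\le C\phi(2^l)2^l\log^4N+O(1)\le C\log^4N .
\]
If $l'\ge l+2$, the two intervals are at least $2^{l'-1}$ apart. The conditional mean of $W_{I_{l'}}$ at the end of $I_l$ is then $O(2^{-l'/2}\log^2N)$. So both $\E_j[W_{I_l}W_{I_{l'}}]$ and $\E[W_{I_l}W_{I_{l'}}]$ are $O(\log^4N)$. There are $O(\log^2N)$ pairs $(l,l')$, and \eqref{cond} follows.

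Let $u_j=M_j-M_{j-1}$, $v_j=V_j-V_{j-1}$ and $d_j=\kappa_j-\kappa_{j-1}$. Expand the square and the cube of $W_{>j-1}=Y_j+W_{>j}$, condition at time $j$, and use \eqref{cond}. This gives $u_j=O(\Theta)$, $v_j=O(\Theta^2)$ and, in the geometric case, $d_j=O(1)$. Expanding powers of $W-M_{j-1}=(W-M_j)+u_j$ gives
\begin{equation}\label{ident}
\E_{j-1}u_j=\E_{j-1}[u_j^2+v_j]=\E_{j-1}[u_j^3+3u_jv_j+d_j]=0 .
\end{equation}

\emph{Telescoping.} Fix a real $x$ and let $q=C_0\Theta^3$, with $C_0$ a large constant. The constants below do not depend on $C_0$ once it is large. Define
\[
h(m,v)=\Phi\Big(\frac{x-m}{\sqrt{v+q^2}}\Big),\qquad h_l=\partial_m^lh,\qquad r_j^2=N-j+q^2,\qquad\chi_j=\Big(1+\frac{|x-M_j|}{r_j}\Big)^{-2}.
\]
Then $\partial_vh=h_2/2$. On the segment from $(M_{j-1},V_{j-1})$ to $(M_j,V_j)$, the quantity $v+q^2$ is of exact order $r_j^2$. Hence $|h_l|\le C_lr_j^{-l}\chi_j$ there for $l\ge1$. By the conditional Chebyshev inequality, for every $u$,
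\[
\Prob(|M_j-u|\le r_j)\le2\Prob(|W-u|\le Cr_j)\le C(\Delta+r_j/\sqrt N).
\]
Summing over intervals of length $r_j$ gives $\E\chi_j\le C(\Delta+r_j/\sqrt N)$.

With derivatives evaluated at $(M_{j-1},V_{j-1})$, Taylor's theorem gives
\begin{equation}\label{tay}
h(M_j,V_j)-h(M_{j-1},V_{j-1})=u_jh_1+\tfrac12(u_j^2+v_j)h_2+O(\Theta^3r_j^{-3}\chi_j).
\end{equation}
Take expectations, use \eqref{ident}, and sum over $j$ to obtain
\begin{equation}\label{tel}
|\E h(W,0)-h(0,V_0)|\le C\Theta^3\Big(\frac\Delta q+\frac{\log N}{\sqrt N}\Big).
\end{equation}

In the geometric case, we telescope $h(M_j,V_j)+\kappa_jh_3(M_j,V_j)/6$ instead. Its increment is
\[
u_jh_1+\tfrac12(u_j^2+v_j)h_2+\tfrac16(u_j^3+3u_jv_j+d_j)h_3+\tfrac16\kappa_{j-1}\{h_3(M_j,V_j)-h_3\}+O(r_j^{-4}\chi_j).
\]
The first three terms have mean zero. The fourth has mean $O(r_j^{-4}\E\chi_j)$, by the expansion \eqref{tay} applied to $h_3$ and the bound $|\kappa_{j-1}|\le Cr_j^2$. Also $\kappa_N=0$ and $\kappa_0h_3(0,V_0)=O(N^{-1/2})$. Hence \eqref{tel} holds without the factor $\log N$.

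Finally, $\E h(W,0)=\Prob(W+qZ\le x)$ for an independent standard normal $Z$. The smoothing inequality \cite[Lemma~1]{bolt} gives
\[
\Delta\le2\sup_x|\E h(W,0)-h(0,V_0)|+Cq/\sqrt N .
\]
For large $C_0$, the multiple of $\Delta$ coming from \eqref{tel} is at most $\Delta/2$. Moving it to the left completes the proof.
\end{proof}

The last lemma takes the place of the normal approximation under slow mixing. It uses Bernstein's blocking method at two scales.

\begin{lemma}\label{l4}
Let $0<a<1$, $\gamma=a/(4a+3)$ and $H=N^{1/2+\eta}$, with $\eta>0$ small and fixed. Let $A=\sum_{i=1}^N\{\zeta(U_i)-\E\zeta(U_i)\}$, where $\zeta$ is complex, $|\zeta|\le1$, and $\zeta$ vanishes outside a set of measure $2H/N$. Then, for $|t|\le N^{-1/4}$,
\[
\big|\E[Ae^{\iota tS}]-\iota t\,\E[AS]\,e^{-s^2t^2/2}\big|\le C_\eta N^{1/4-\gamma+5\eta}.
\]
\end{lemma}

\begin{proof}
\emph{Low frequencies: $|t|\le N^{-1/2+\eta}$.} Cut the indices into $J=\lceil N^{2\gamma}\rceil$ nearly equal intervals, and delete the last $g=\lceil N/J^2\rceil$ indices of each. By \eqref{ros}, the deletion changes $S$ by $O(\sqrt{N/J})$ and $A$ by $O(\sqrt{H/J})$ in every $L^p$. The remaining blocks can be coupled with independent copies outside an event of probability
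\[
J\phi(g)\le CJ^{1+2a}N^{-a}\le CJ^{-1/2}.
\]
Let $(S_b,A_b)$ be the sums over the $b$-th independent block, and let $(S^*,A^*)$ be their totals. These also satisfy \eqref{ros}. H\"older's inequality gives
\[
\E[Ae^{\iota tS}]-\E[A^*e^{\iota tS^*}]\prec N^\eta\sqrt{H/J},\qquad
\E[AS]-\sum_b\E[A_bS_b]\prec\sqrt{NH/J},\qquad
s^2-\sum_b\E S_b^2\prec N/\sqrt J .
\]
By independence, $\E[A^*e^{\iota tS^*}]=\sum_b\E[A_be^{\iota tS_b}]\prod_{b'\ne b}\E e^{\iota tS_{b'}}$. Taylor's theorem and \eqref{ros} give
\[
\E[A_be^{\iota tS_b}]=\iota t\,\E[A_bS_b]+O\big(N^{2\eta}J^{-1}\sqrt{H/J}\big),\qquad
\E e^{\iota tS_b}=e^{-t^2\E S_b^2/2}+O(N^{3\eta}J^{-3/2}).
\]
Each product over $b'\ne b$ therefore equals $e^{-s^2t^2/2}+O(N^{3\eta}J^{-1/2})$. Also $\sum_b|t\,\E[A_bS_b]|\le CN^\eta\sqrt H$. The total error is $O(N^{4\eta}\sqrt{H/J})$, as required.

\emph{High frequencies: $N^{-1/2+\eta}<|t|\le N^{-1/4}$.} The Gaussian term is now smaller than every power of $N$. Split $A$ into its sums over the two halves of the list, and let $A'$ be either one. It suffices to bound $\E[A'e^{\iota tS}]$.

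At the opposite end of the list, place $J=\lceil N^\eta\rceil$ blocks of length $\ell=\lfloor c_1/t^2\rfloor$. Separate them from each other and from the rest of the list by gaps of length $g=\lceil|t|^{-2/(2a+1)}\rceil$. Blocks and gaps occupy $O(N^{1-\eta})$ indices, so for large $N$ they do not meet the indices of $A'$. For each such block $I$ and a small constant $c_1$,
\[
|\E e^{\iota tS_I}|\le1-\frac{t^2\ell}{2K}+C|t|^3\ell^{3/2}\le1-c .
\]
Delete the gaps from $S$. Then couple the $J$ blocks and the rest of the list with independent copies. By \eqref{ros} and H\"older's inequality,
\[
\E[A'e^{\iota tS}]\prec\sqrt H\,\big\{|t|\sqrt{Jg}+J\phi(g)+(1-c)^J\big\}\le C\sqrt H\,N^\eta|t|^{2a/(2a+1)} .
\]
Since $|t|^{2a/(2a+1)}\le N^{-a/(4a+2)}\le N^{-\gamma}$, the lemma follows.
\end{proof}

\end{document}
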